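# A Dominance-Solvable Mechanism for Distributed Convex Optimisation under Time-Varying Manipulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhong and Angeli (2025) made distributed optimisation approximately truthful for agents who fix their evaluation functions in advance and never risk detection. They left time-varying manipulation open. We treat it for risk-neutral agents whose costs are convex, with a known Lipschitz constant, on a compact convex set. Our mechanism is randomised, uses private channels to a central authority, and can be attached to any convergent first-order algorithm run on smoothed costs. Faithful play is an exact best response to time-invariant manipulation. It is also the only survivor of an iterated deletion of weakly dominated or duplicate strategies from the set of all time-varying strategies. After the first deletion, and in every Nash equilibrium, the expected social cost is within a chosen tolerance ε of optimal. The stopping time is random and, under faithful play, is controlled by the rate of the algorithm. Finally, if one agent can see another's gradient after sending only q bits or local evaluations, then approximate efficiency and approximate dominance against all time-varying strategies, for small ε, require q to be exponential in the dimension.

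*Keywords:* mechanism design, distributed optimisation, iterated dominance, multi-agent systems

## 1. Introduction

A distributed optimisation algorithm relies on its participants to supply correct gradients. An agent who supplies the gradients of another plausible function can move the outcome without being detected (Sundaram and Gharesifard, 2019). The usual remedy is to charge Vickrey–Clarke–Groves (VCG) payments.

Parkes and Shneidman (2004) and Tanaka et al. (2017) developed distributed VCG mechanisms in which following the algorithm is optimal, exactly or asymptotically, when the others follow it. Xie et al. (2026) combine VCG payments with a distributed ADMM scheme. Bergemann et al. (2026) obtain dominant strategies when each party submits in advance a program that answers all queries. Chen and Wang (2026) need no central authority, and bound the gain from rescaling gradients and adding noise against truthful opponents.

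The closest work is that of Zhong and Angeli (2025), whose agents also wish to harm one another. Their DeVCG-G mechanism runs N+1 optimisation sequences and penalises inconsistent gradients. Their Theorem 3 gives ε-incentive compatibility and asymptotic efficiency for strongly convex costs, under two restrictions on behaviour. Each agent fixes one function per sequence before play begins, and no agent takes an action that might trigger the consistency filter. Even then, their Lemma 4 lets an agent inflict, at no cost, a loss that does not vanish with ε. They leave strategies that react to the neighbours' actions for future work.

Such strategies are a known obstacle to dominance, because an opponent can reward a lie and punish the truth. This leads to exponential communication lower bounds in discrete settings (Rubinstein et al., 2021; Dobzinski et al., 2022; Qiu, 2026).

Our approach is to let each agent send two copies of its data. An *open* copy drives the algorithm. A *sealed* copy goes only to the authority and, apart from rare audits, determines the outcome and payments. The algorithm then affects only how soon these are known. The contributions are as follows.

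1. We construct a mechanism in which faithful play is an **exact** best response, among all time-varying strategies, to all time-invariant manipulations. Neither strong convexity nor caution about detection is assumed (Theorem 2(i)).
2. When **every** agent may use **any** time-varying strategy, the game is dominance solvable, with faithful play as the sole survivor. One round of deletion already gives ε-efficiency and guarantees each agent its VCG payoff up to ε. So does every Nash equilibrium (Theorem 2(ii)–(iii)).
3. We show why ε-dominance has to be relaxed. In an ε-efficient mechanism that shows one agent's gradient to another, ε-dominance against all time-varying strategies requires $\frac12(7200\sqrt\varepsilon)^{-n}$ bits or local evaluations to be sent beforehand, for small ε (Theorem 1). On the same instances our mechanism stops after $O(n\varepsilon^{-2}\log(n/\varepsilon))$ steps on average under faithful play.

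These gains have a price. The mechanism is randomised and its horizon is random. Agents must evaluate a smoothed cost exactly, and the authority must know a Lipschitz constant. The strict preferences behind item 2 can be very small, so that item concerns exactly rational agents.

Several ingredients are borrowed. The N+1 sequences and the use of a convexity filter follow Zhong and Angeli. Optimising the rounded outcome, and refining precision until the rounding is determined, is due to Dughmi et al. (2011); our rounding is subtractive dithering (Schuchman, 1964). Stopping elicitation once the result is determined goes back at least to Conen and Sandholm (2001). The audits use the random price of Becker et al. (1964). Rare lotteries were used to start an iterated deletion by Abreu and Matsushima (1992), and strict incentives were used against spite by Fiat et al. (2013).

## 2. Problem Formulation

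### 2.1 Basic notation and notions

The norm is Euclidean and $\lfloor\cdot\rfloor$ acts componentwise. The index $-i$ refers to all agents other than $i$. All strategies and update rules are measurable.

### 2.2 Problem setup

The agents $\mathcal N=\{1,\dots,N\}$, $N\ge2$, have private costs $f_i$. The social problem is

$$\min_{x\in\mathcal X}\ \sum_{i\in\mathcal N}f_i(x).\tag{1}$$

**Assumption 1.** The set $\mathcal X\subset\mathbb R^n$ is convex and compact, has diameter at most $D$, and contains $[-h,h]^n$ for some $h>0$. Each $f_i$ is convex and $L$-Lipschitz on $\mathcal X$. The authority knows $\mathcal X$ and $L$.

Any convex body contains such a cube after a translation. We write $B=LD$. If the outcome is $o$ and agent $i$ pays $p_i$, its payoff is $u_i=\mathbb E[-f_i(o)-p_i]$. A malicious agent may break ties in its own payoff so as to harm others. An agent may also quit, in which case it pays nothing and accepts the outcome.

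### 2.3 VCG mechanism

The VCG mechanism collects the entire cost functions, solves (1), and charges each agent the cost it imposes on the others. Under truthful reports, agent $i$ obtains

$$u_i^{V}=-\min_{\mathcal X}\sum_{j}f_j+\min_{\mathcal X}\sum_{j\ne i}f_j\ \le\ -\min_{\mathcal X}f_i.\tag{2}$$

This is our benchmark for the harm that agents can do to one another.

## 3. Truthful Mechanism Design

### 3.1 Distributed implementation on smoothed costs

Fix $\varepsilon\in(0,B]$ and set

$$\alpha=\frac{\varepsilon}{12NB},\qquad \kappa=\alpha h,\qquad \lambda=\frac{\varepsilon}{2D^2},\qquad \rho=\frac{\varepsilon}{2NB}.$$

Let $R(y)=\frac\lambda2\|y\|^2$. On $\mathcal X$, the function $R$ is $L/2$-Lipschitz and $0\le R\le\varepsilon/4$.

Let $\xi$ be uniform on $Q=(-\kappa/2,\kappa/2)^n$, and let $\mathcal Y=\mathcal X+Q$, an open convex set containing $\mathcal X$. For $y\in\mathcal Y$, denote the law of $(1-\alpha)y+\xi$ by $\Lambda(y)$. Every such point lies in $(1-\alpha)\mathcal X+\alpha(-h,h)^n$, hence in the interior of $\mathcal X$. The *smoothed cost* is

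$$\bar f_i(y)=\mathbb E f_i\big((1-\alpha)y+\xi\big)-\mathbb E f_i(\xi),\qquad y\in\mathcal Y.$$

**Lemma 1.** The function $\bar f_i$ is convex and $L$-Lipschitz, and $|\bar f_i|<B$. Its gradient exists and is $\beta$-Lipschitz, with $\beta=2\sqrt nL/\kappa$. If $y\in\mathcal X$ and $o$ is drawn from $\Lambda(y)$, then $|f_i(o)-f_i(y)|\le\alpha B$.

**Proof.** Averaging preserves convexity and the Lipschitz bound. The point $(1-\alpha)y$ is interior to $\mathcal X$, so $|\bar f_i(y)|\le L\|(1-\alpha)y\|<B$. Each partial derivative equals $(1-\alpha)/\kappa$ times the difference between the averages of $f_i$ on two opposite faces of $(1-\alpha)y+Q$. It is therefore $2L/\kappa$-Lipschitz. Finally, $o-y=\alpha(\xi/\alpha-y)$ and $\xi/\alpha\in\mathcal X$. □

Let $\mathcal I\subseteq\mathcal N$ be the set of participants. There is one *sequence* for each $s\in\{0\}\cup\mathcal I$, with members $\mathcal I_0=\mathcal I$ and $\mathcal I_s=\mathcal I\setminus\{s\}$ for $s\ne0$. Sequence $s$ seeks

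$$\bar y_s=\arg\min_{\mathcal X}\Big(R+\sum_{j\in\mathcal I_s}\bar f_j\Big).$$

Its local objectives $\bar f_j+R/|\mathcal I_s|$ are smooth and strongly convex.

A *cut* at $x\in\mathcal Y$ is a pair $(\varphi,g)\in\mathbb R\times\mathbb R^n$ with $\|g\|\le L$. A cut of agent $j$ is *true* if it equals $(\bar f_j(x),\nabla\bar f_j(x))$.

At step $k\ge1$, member $j$ of sequence $s$ holds a state $x_{js}^k\in\mathcal X$ and supplies an *open cut* there. The algorithm computes the states from the earlier open cuts of that sequence, using whatever communication its network allows. As in Zhong and Angeli (2025), the update rule is part of the game, the agents choose the data fed into it, and the authority receives copies of the states and data.

**Assumption 2.** There are numbers $r_k\in[0,D]$ with $r_k\to0$ such that, whenever all open cuts before step $k$ are true, $\|x^k_{js}-\bar y_s\|\le r_k$ for all $s$ and $j\in\mathcal I_s$.

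The numbers $r_k$ may depend on the costs. The authority need not know them.

### 3.2 Malicious and strategic manipulation

Every cut that our mechanism requests is labelled by a sequence.

**Definition 1 (Strategies).** A *time-varying* (TV) strategy chooses each message as an arbitrary, possibly randomised, function of the agent's observations. A *time-invariant sequence-dependent* (TISD) strategy fixes one convex $L$-Lipschitz function on $\mathcal Y$ for each sequence. It answers each request with the value and a subgradient of the corresponding function. The *faithful* strategy always sends true cuts.

We first ask whether a prescribed strategy can be ε-dominant against TV strategies, meaning that no deviation gains more than ε whatever TV strategies the others use. The next definition allows arbitrary randomisation, arbitrary integrable payments and any number of rounds.

**Definition 2 (Exposure).** A two-agent mechanism, with a prescribed strategy for each cost, is *$q$-exposed* if it begins as follows.

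- Agent 2 observes only a random variable $\omega$, independent of the costs and of agent 1's actions, and sends at most $q$ items.
- Each item is a bit, or is determined by the restriction of its cost to a set of diameter at most $\sqrt\varepsilon$. This set is chosen from $\omega$ and the earlier items.
- Before acting again, agent 2 sees enough to distinguish the prescribed plays of any two given costs of agent 1 that differ by a non-zero linear function.

Seeing one gradient at a known point suffices for the last condition.

**Theorem 1.** Let $\mathcal X$ be the unit ball and $0<\varepsilon\le7200^{-2}$. Consider a $q$-exposed mechanism for $3$-Lipschitz, $\frac12$-strongly convex costs. Suppose its prescribed strategies are ε-dominant against TV strategies and give expected social cost within ε of optimal. Then

$$q>\tfrac12\,(7200\sqrt\varepsilon)^{-n}.$$

**Proof.** Put $r=1200\sqrt\varepsilon\le1/6$. Take a maximal $3r$-separated set $c_1,\dots,c_M$ in the ball of radius $1/2$. Comparing volumes gives $M\ge(6r)^{-n}$. Define

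$$\psi(x)=\begin{cases}r^2/8-\|x\|^2/4,&\|x\|\le r/2,\\ (r-\|x\|)^2/4,&r/2\le\|x\|\le r,\\ 0,&\|x\|\ge r.\end{cases}$$

This function is $C^1$, and on each piece its Hessian has eigenvalues in $[-\frac12,\frac12]$. Thus, for $\nu\in\{0,1\}^M$, the cost

$$V_\nu(x)=\tfrac12\|x\|^2+\sum_m\nu_m\psi(x-c_m)$$

is admissible. The supports of the bumps are at least $r$ apart, so each item takes at most two values on this family. Given $\omega$, agent 2's opening message $\mu$ therefore takes at most $2^q$ values.

Suppose $q\le M/2$ and let $\nu$ be uniform. Then $H(\nu\mid\omega,\mu)\ge M/2$, so $H(\nu_m\mid\omega,\mu)\ge1/2$ for some $m$. Draw $\nu'$ independently from the conditional law of $\nu$ given $(\omega,\mu)$, and put $p=\Pr(\nu_m=1\mid\omega,\mu)$. Binary entropy is at most $2\sqrt{p(1-p)}$, so Jensen's inequality gives

$$\Pr(\nu_m\ne\nu'_m)=2\,\mathbb E[p(1-p)]\ge1/8.$$

Label the two vectors $\nu^-,\nu^+$ so that $\nu^-_m\le\nu^+_m$.

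Let $e$ be a unit vector, $\delta=r/128$, $\tau_-=r/2$ and $\tau_+=\tau_-+\delta$. Consider the two costs of agent 1

$$f^\pm(x)=\tfrac12\|x\|^2-(2c_m+\tau_\pm e)^Tx.$$

Setting the gradient to zero shows that $f^\pm+V_\nu$ is minimised at $c_m+\tau_\pm(\frac12+\frac{\nu_m}6)e$.

Agent 2 uses the following TV strategy. It draws $\nu$, sends $\mu$ and draws $\nu'$. It continues as prescribed for $V_{\nu^-}$ if it sees the play of $f^+$, and as prescribed for $V_{\nu^+}$ otherwise. Let $o_\pm$ be the outcome when agent 1 plays as prescribed for $f^\pm$. Add the ε-dominance inequalities for $f^+$ imitating $f^-$ and for $f^-$ imitating $f^+$. The payments cancel, leaving

$$\delta\,\mathbb E\,e^T(o_+-o_-)\ge-2\varepsilon.\tag{3}$$

Each of $\nu,\nu'$ is independent of the mechanism's coins, and the social cost is $\frac32$-strongly convex. So the prescribed run with either vector ends at expected distance at most $\sqrt{4\varepsilon/3}$ from its minimiser. Each of $o_\pm$ is the outcome of one of two such runs, so its expected error is at most twice this amount. Hence

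$$\mathbb E\,e^T(o_+-o_-)\le\frac{2\delta}3-\frac r{12}\cdot\frac18+4\sqrt{4\varepsilon/3}\le-\frac r{192}+5\sqrt\varepsilon=-1.25\sqrt\varepsilon.$$

Since $\delta>9\sqrt\varepsilon$, this contradicts (3). □

For fixed $n$, $O(\varepsilon^{-n/2})$ bits describe an entire convex Lipschitz function to accuracy ε (Bronshtein, 1976). Dominance would thus require, before the gradient is seen, as much communication as direct revelation, up to a factor depending on $n$. We use the following notion instead. The *recorded play* consists of all cuts as the authority records them.

**Definition 3 (Dominance solvability).** A strategy $\sigma_i'$ *replaces* $\sigma_i$ on a product set $\mathcal S$ if

$$u_i(\sigma_i',\sigma_{-i})\ge u_i(\sigma_i,\sigma_{-i})\quad\text{for all }\sigma_{-i}\in\mathcal S_{-i},$$

with equality only when the two profiles almost surely give the same recorded play. The game is *dominance solvable* to $\sigma^*$ if there are product sets $\mathcal S^0\supseteq\mathcal S^1\supseteq\cdots$ such that:

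- $\mathcal S^0$ contains all TV profiles and $\bigcap_m\mathcal S^m=\{\sigma^*\}$;
- each strategy in $\mathcal S_i^m\setminus\mathcal S_i^{m+1}$ is replaced on $\mathcal S^m$ by one in $\mathcal S_i^{m+1}$.

A deleted strategy is thus weakly dominated or duplicates a retained one. In our mechanism, equal recorded plays give everyone equal payoffs, so malicious tie-breaking cannot favour a deleted strategy.

### 3.3 The DeVCG-S mechanism and its induced game

The letter S stands for *sealed*. The authority keeps a private *record* $(j,s)$ of cuts for each sequence $s$ and each $j\in\mathcal I_s$.

**Filter.** A new sealed cut $(\varphi,g)$ at $x$ is accepted if, for every cut $(\varphi',g')$ at $x'$ in the same record,

$$\varphi\ge\varphi'+g'^T(x-x'),\qquad \varphi'\ge\varphi+g^T(x'-x).\tag{4}$$

Otherwise the authority takes a recorded affine function $y\mapsto\varphi'+g'^T(y-x')$ that is largest at $x$, and records its value and slope at $x$ instead.

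**Estimates.** The cuts currently in record $(j,s)$ give two models,

$$\underline v_{js}(y)=\max\{\varphi+g^T(y-x)\},\qquad \overline v_{js}(y)=\min\{\varphi+L\|y-x\|\}.$$

Put

$$\underline F_s=R+\sum_{j\in\mathcal I_s}\underline v_{js},\qquad \underline W_i=R+\sum_{j\in\mathcal I_i}\underline v_{j0},$$

and define $\overline F_s,\overline W_i$ in the same way from the upper models. Let $z_s$ minimise $\overline F_s$ among the projections onto $\mathcal X$ of the points recorded for sequence $s$. If $\mathcal I_s$ is empty, take $z_s=0$. Set

$$d_s=\sqrt{\tfrac2\lambda\big(\overline F_s(z_s)-\min_{\mathcal X}\underline F_s\big)},\qquad \hat P_i=\underline W_i(z_0)-\underline W_i(z_i),$$

$$\Delta_i=\sum_{s\in\{0,i\}}\big[(\overline W_i-\underline W_i)(z_s)+2NL\,d_s\big].$$

**Rounding.** For independent uniform variables $\zeta\in[0,1)^n$ and $\zeta_i\in[0,1)$, define

$$\mathsf O(y)=\kappa\Big(\big\lfloor(1-\alpha)y/\kappa+\zeta\big\rfloor-\zeta+\tfrac12\mathbf 1\Big),\qquad \Pi_i(P)=\varepsilon\lfloor P/\varepsilon+\zeta_i\rfloor.$$

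The fractional part of a number plus a uniform variable is uniform. Hence $\mathsf O(y)$ has law $\Lambda(y)$ and $\mathbb E\,\Pi_i(P)=P$.

**Audits.** An audit is a label $t=(j,s,k,c)$ with $j\in\mathcal I_s$, $k\ge1$ and $c\in\{\text{open},\text{sealed}\}$. It has probability

$$w_t=w_k=w\,(4N^2)^{-k}\,2^{-3^k},$$

where $w$ makes the total probability of all audits equal to $\rho$. There are at most $N^2$ audits of each kind per step. Since $w_{k+1}\le w_k/2$,

$$2N^2\sum_{l>k}w_l\le4N^2w_{k+1}\le2^{-3^k}w_k.\tag{5}$$

**Mechanism (DeVCG-S).**

1. *Initialisation.* Each agent joins or quits. If all quit, the outcome is drawn from $\Lambda(0)$. Otherwise the authority secretly and independently draws $\zeta$, the $\zeta_i$, and either one audit or, with probability $1-\rho$, no audit.

2. *Step $k$.* The agents simultaneously supply their open cuts. The authority then announces a fresh *probe* $b_k$, uniform on $\mathcal Y$. For each record $(j,s)$, agent $j$ privately sends sealed cuts at $x^k_{js}$ and $b_k$. For record $(j,0)$ it also sends sealed cuts at its current states in the other sequences. The filter processes these cuts in a fixed order.

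3. *Stopping without an audit.* The authority stops as soon as $\mathsf O$ is constant on the ball of radius $d_0$ about $z_0$ and each $\Pi_i$ is constant on $[\hat P_i-\Delta_i,\hat P_i+\Delta_i]$. It implements $o=\mathsf O(z_0)$ and charges $p_i=\Pi_i(\hat P_i)$.

4. *Stopping with audit $t=(j,s,k,c)$.* The authority stops after step $k$ and reads the value at $b_k$ in record $(j,s)$. If $c=\text{open}$, it projects this value onto
$$J(b_k)=\big[\varphi+g^T(b_k-x),\ \varphi+L\|b_k-x\|\big],\tag{6}$$
where $(\varphi,g)$ is the open cut at $x=x^k_{js}$. In either case it then projects onto $[-B,B]$, obtaining $a_t$. It draws a price $\pi$ uniformly from $[-B,B]$. If $\pi\ge a_t$, the outcome is drawn from $\Lambda(b_k)$ and agent $j$ receives $\pi$. Otherwise it is drawn from $\Lambda(0)$. Every participant also receives $B$.

Each agent sends at most $N$ open and $3N$ sealed cuts per step.

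**DeVCG-S Game.** An agent observes $\mathcal I$, its own states and messages, the probes, and any specified part of the earlier open cuts, possibly all of them. It never observes another agent's sealed cuts. Apart from the probes, the authority announces only that it has stopped.

Consequently, the strategies, the agents' coins and the probes determine an infinite *play*. This play is independent of $\zeta$, the $\zeta_i$ and the audit. The actual run is its initial segment up to the stopping step $T$.

## 4. Properties Analysis

We first express the payoffs in terms of the infinite play. We then treat sealed and open cuts in turn. Throughout, we use the fact that the probes are almost surely dense in $\mathcal Y$.

### 4.1 Termination and payoffs

**Lemma 2.** Under any strategies, each infinite record defines a convex $L$-Lipschitz function $v_{js}$. Every recorded cut gives a value and a subgradient of $v_{js}$. At every step, $\underline v_{js}\le v_{js}\le\overline v_{js}$, and $(\overline v_{js}-\underline v_{js})(y)$ is at most $2L$ times the distance from $y$ to the nearest recorded point. If the agent answers from a fixed convex $L$-Lipschitz function, no cut is altered and $v_{js}$ equals that function on $\mathcal Y$.

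**Proof.** A substituted cut satisfies the first inequality in (4) by maximality. It satisfies the second because its affine function was already in the record. So all pairs of recorded cuts satisfy (4).

Let $v_{js}$ be the supremum of the recorded affine functions. By (4) it takes the recorded value at each recorded point. As all slopes have norm at most $L$, it is finite, convex and $L$-Lipschitz. The subgradient claim and the bounds follow. Cuts of a fixed convex function satisfy (4), and that function agrees with $v_{js}$ on the dense set of probes. □

Define

$$F_s=R+\sum_{j\in\mathcal I_s}v_{js},\qquad W_i=R+\sum_{j\in\mathcal I_i}v_{j0},$$

$$y_s=\arg\min_{\mathcal X}F_s,\qquad P_i=W_i(y_0)-W_i(y_i).$$

The functions $F_s,W_i$ and their models are $2NL$-Lipschitz on $\mathcal X$. Put

$$C=\Big(\frac{2n}\kappa+\frac{24N^2L}\varepsilon\Big)\sqrt{\frac{2N(6L+\beta D)}\lambda}.$$

**Lemma 3.** Under every profile, $T<\infty$ almost surely. If there is no audit, then $o=\mathsf O(y_0)$ and $p_i=\Pi_i(P_i)$. Under the faithful profile and Assumption 2,

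$$\Pr(T>k)\le C\sqrt{r_k}+2^{-k}.\tag{7}$$

**Proof.** Strong convexity gives

$$\tfrac\lambda2\|z_s-y_s\|^2\le F_s(z_s)-F_s(y_s)\le\overline F_s(z_s)-\min_{\mathcal X}\underline F_s.$$

Hence $\|z_s-y_s\|\le d_s$ and $|\hat P_i-P_i|\le\Delta_i$. A stop without an audit therefore returns $\mathsf O(y_0)$ and $\Pi_i(P_i)$.

Fix a play and a step $k$. Call $r\in[0,2D]$ *adequate* if, for every $s$:

- (a) for each $j\in\mathcal I_s$, both records $(j,s)$ and $(j,0)$ contain a point within $r$ of $y_s$;
- (b) $\min_{\mathcal X}\underline F_s\ge F_s(y_s)-N(2L+\beta D)r$.

Let $r$ be adequate. The projection onto $\mathcal X$ of a point in (a) is also within $r$ of $y_s$. By Lemma 2,

$$\overline F_s(z_s)\le\overline F_s(y_s)+2NLr\le F_s(y_s)+4NLr.$$

Together with (b), this gives

$$d_s\le d:=\sqrt{2N(6L+\beta D)r/\lambda}.$$

Also $r\le d$, because $\lambda\le L/(2D)$. For $s\in\{0,i\}$, the point $z_s$ is then within $2d$ of a point in each record $(j,0)$, $j\in\mathcal I_i$. Thus $\Delta_i\le12NLd$.

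In each coordinate, the jumps of $\mathsf O$ form a uniformly shifted lattice of spacing at least $\kappa$. The jumps of $\Pi_i$ form one of spacing ε. Given the play, the stopping test at step $k$ therefore fails with probability at most

$$2nd/\kappa+24N^2Ld/\varepsilon=C\sqrt r.$$

An audit later than step $k$ has probability at most $2^{-k}$.

Under any profile, $\delta_k=\max_{y\in\mathcal X}\min_{l\le k}\|y-b_l\|$ is adequate by Lemma 2. It is bounded and tends to zero almost surely, so

$$\Pr(T>k)\le C\,\mathbb E\sqrt{\delta_k}+2^{-k}\to0.\tag{8}$$

Under the faithful profile $y_s=\bar y_s$, and the states give (a) with $r=r_k$. For $y\in\mathcal X$, the sealed cut at $x^k_{js}$ and Lemma 1 give

$$\underline v_{js}(y)\ge\bar f_j(y_s)+\nabla\bar f_j(y_s)^T(y-y_s)-(2L+\beta D)r_k.$$

Sum over $j$, add the tangent inequality for $R$ at $y_s$, and use $\nabla F_s(y_s)^T(y-y_s)\ge0$. This proves (b), and hence (7). □

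For an audit $t$ at step $k$, write $\theta_{it}=\bar f_i(b_k)$. Let $\mathcal A_i$ be the set of audits of agent $i$.

**Lemma 4.** For a constant $c_i$ that does not depend on the strategies,

$$u_i=c_i+\mathbb E\Big[(1-\rho)G_i-\sum_{t\in\mathcal A_i}w_t\frac{(a_t-\theta_{it})^2}{4B}+\sum_{t\notin\mathcal A_i}w_t\frac{\theta_{it}a_t}{2B}\Big],\tag{9}$$

where $G_i=-\bar f_i(y_0)-W_i(y_0)+W_i(y_i)$.

**Proof.** Condition on the play and add $\mathbb Ef_i(\xi)$ to the payoff. Without an audit the result is $G_i$, by Lemma 3. In an audit of agent $i$ it is

$$B+\frac1{2B}\int_{a_t}^B(\pi-\theta_{it})\,d\pi=B+\frac{(B-\theta_{it})^2-(a_t-\theta_{it})^2}{4B}.$$

In an audit of another agent it is $B-\theta_{it}(B-a_t)/(2B)$. The terms omitted from (9) depend only on the probes. □

### 4.2 Manipulation of the sealed cuts

We use one fact about the two projections in an open audit. Let $|\theta|<B$, and let $a(v)$ be the result of projecting $v$ onto an interval $J$ and then onto $[-B,B]$. Then

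$$|a(\theta)-\theta|\le|a(v)-\theta|\ \text{ for all }v,\qquad a(\theta)=\theta\iff\theta\in J.\tag{10}$$

This is clear if $\theta\in J$. If $\theta<\min J$, then $a(v)\ge a(\theta)=\min\{\min J,B\}>\theta$. The remaining case is symmetric.

**Lemma 5.** Every TV strategy $\sigma_i$ is replaced, on the set of all TV profiles, by a strategy whose sealed cuts are always true.

**Proof.** Let $\sigma_i^\circ$ simulate $\sigma_i$ internally. It sends the open cuts that $\sigma_i$ would send, but sends true sealed cuts. Compare the two strategies with the same coins and probes.

The other agents see the same history, so their messages are unchanged. So are $W_i$, $y_i$, all intervals (6), and the last sum in (9).

Under $\sigma_i^\circ$ we have $v_{i0}=\bar f_i$. The point $y_0$ then minimises $\bar f_i+W_i$, so $G_i$ takes its largest possible value. The terms for sealed audits of $i$ vanish. By (10), the loss in each open audit of $i$ is as small as possible. Hence $\sigma_i^\circ$ is at least as good on every play.

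If the expected payoffs are equal, the sealed audit terms must also vanish almost surely under $\sigma_i$. Since $|\theta_{it}|<B$, this forces $v_{is}(b_k)=\bar f_i(b_k)$ for all $s$ and $k$. By density, $v_{is}=\bar f_i$ on $\mathcal Y$. Lemma 2 and differentiability then show that every recorded sealed cut of $i$ is true. The recorded plays therefore coincide. □

### 4.3 Manipulation of the open cuts

For an open cut $(\varphi,g)$ of agent $j$ at $x$, let $a_b$ be $\bar f_j(b)$ projected onto $J(b)$ and then onto $[-B,B]$. Define the *error* of the cut as

$$\frac1{2B}\Big(\mathbb E\big(a_b-\bar f_j(b)\big)^2\Big)^{1/2}\in[0,1],$$

where $b$ is uniform on $\mathcal Y$.

A cut has error zero exactly when it is true. Indeed, a true cut has $\bar f_j(b)\in J(b)$ for all $b$. Conversely, zero error gives this inclusion for almost every $b$ by (10), and for every $b$ by continuity. Taking $b=x$ gives $\varphi=\bar f_j(x)$. The lower endpoint of $J$ then shows that $g$ is a subgradient, hence the gradient.

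For $\gamma=(\gamma_1,\gamma_2,\dots)\in[0,1]^{\mathbb N}$, let $\mathcal S_i(\gamma)$ consist of the strategies that, at every history, send true sealed cuts and send open cuts of error at most $\gamma_l$ at step $l$.

**Lemma 6.** Fix $\gamma$ and $k$. Let $\gamma'$ agree with $\gamma$ except that

$$\gamma'_k=\min\Big\{\gamma_k,\ \Big(\frac{2N^2}{w_k}\sum_{l>k}w_l\gamma_l\Big)^{1/2}\Big\}.$$

Every strategy in $\mathcal S_i(\gamma)\setminus\mathcal S_i(\gamma')$ is replaced on $\mathcal S(\gamma)$ by one in $\mathcal S_i(\gamma')$.

**Proof.** We may assume $\gamma_k'<\gamma_k$. Given $\sigma_i$, let $\sigma'_i$ send true open cuts at step $k$ whenever $\sigma_i$ would send one with error above $\gamma'_k$. At all other histories it agrees with $\sigma_i$. Then $\sigma'_i\in\mathcal S_i(\gamma')$.

Fix opponents in $\mathcal S_{-i}(\gamma)$. Condition on the agents' coins and on $b_1,\dots,b_{k-1}$. This determines whether the change is made. If it is not, the plays coincide. Suppose that it is.

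All sealed cuts are true, so $G_i$ and the sealed audit terms are unaffected. The open audits before step $k$ are also unaffected. So are the other agents' open audits at step $k$, because open cuts are simultaneous.

The probe $b_k$ is drawn after the open cuts. Agent $i$'s own audits at step $k$ therefore improve by strictly more than

$$w_kB(\gamma'_k)^2=2N^2B\sum_{l>k}w_l\gamma_l.\tag{11}$$

Now consider an open audit $t$ of an agent $j$ at a step $l>k$. Under either profile, the audited cut precedes $b_l$, so $\mathbb E(a_t-\theta_{jt})^2\le4B^2\gamma_l^2$. The expectation of its term in (9) thus differs by at most $w_lB\gamma_l$ from its value when $a_t=\theta_{jt}$. That value is the same for both profiles.

There are at most $N^2$ such audits per step. Their total change is therefore at most the right side of (11). So the conditional gain is strictly positive whenever the change is made. □

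These lemmas give the main result.

**Theorem 2.** Let Assumptions 1 and 2 hold and let $\varepsilon\in(0,B]$. The DeVCG-S mechanism stops almost surely under every profile of TV strategies, and has the following properties.

**(i) Exact incentive compatibility.** If the other participants use TISD strategies, the faithful strategy maximises $u_i$ over all TV strategies. Any deviation that changes the recorded play with positive probability is strictly worse. If the others follow TISD strategies only in their sealed cuts, and manipulate their open cuts arbitrarily, no deviation gains more than $\varepsilon/(2N)$.

**(ii) Dominance solvability.** For any set of participants, the game is dominance solvable to the faithful profile. The first round leaves exactly the strategies whose sealed cuts are always true. The deletions for agent $i$ use no knowledge of the other agents' costs.

**(iii) Efficiency and resilience.** Let all agents join. Take any profile surviving the first round, or any Nash equilibrium. Outside audits, the outcome and payments are those of faithful play, and the payments are non-negative. Moreover,

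$$\mathbb E\sum_if_i(o)\le\min_{\mathcal X}\sum_if_i+\varepsilon,\qquad u_i\ge u_i^V-\varepsilon,\qquad \mathbb E\sum_ip_i\ge-\varepsilon.$$

**(iv) Participation.** Against arbitrary TV strategies, a participant with true sealed cuts does at least as well as it would by accepting $\Lambda(y_i)$, the outcome of the sequence that excludes it, and paying nothing. If the others' sealed cuts are true whether or not it joins, then joining with true sealed cuts is strictly better than quitting.

**(v) Running time.** Under faithful play, $\Pr(T>k)\le C\sqrt{r_k}+2^{-k}$.

**Proof.** Termination and (v) are Lemma 3.

*(i)* By Lemma 2, the records of a TISD opponent define its chosen functions, whatever agent $i$ does. Its value at $b_k$ lies in the interval (6), so $a_t$ is just that value projected onto $[-B,B]$. Thus $W_i$, $y_i$ and the last sum in (9) do not depend on $\sigma_i$.

The faithful strategy maximises $G_i$ and makes the first sum zero. Any other best response must also make that sum zero. As in Lemma 5, its recorded sealed cuts are then true. Its open cuts consequently have error zero, so they are true too.

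If the opponents manipulate their open cuts, agent $i$ may also influence the last sum in (9). It can change that sum by at most $\rho B=\varepsilon/(2N)$.

*(ii)* Lemma 5 gives the first round, with $\mathcal S^1=\mathcal S(1,1,\dots)$. Apply Lemma 6 repeatedly, in an order in which every $k$ occurs infinitely often. The bounds decrease to a limit $\gamma^*$, and the intersection of the strategy sets is $\mathcal S(\gamma^*)$. By dominated convergence and (5),

$$(\gamma_k^*)^2\le\frac{2N^2}{w_k}\sum_{l>k}w_l\gamma^*_l\le2^{-3^k}\sup_{l>k}\gamma_l^*.$$

Put $m_k=\sup_{l\ge k}\gamma^*_l\le1$. Then $m_k^2\le2^{-3^k}m_{k+1}$. For every $l\ge k$, it follows that

$$m_k^{\,2^{l-k+1}}\le m_l^2\le2^{-3^l}.$$

Letting $l\to\infty$ gives $m_k=0$. Hence only the faithful strategy remains. The replacements in Lemmas 5 and 6 use no cost other than $f_i$.

*(iii)* In a Nash equilibrium, Lemma 5 must hold with equality. So in both cases the recorded sealed cuts are almost surely true. Then $v_{js}=\bar f_j$ and $y_s=\bar y_s$, and Lemma 3 gives the same non-audit outcome and payments as faithful play. Since $y_i$ now minimises $W_i$, we have $P_i\ge0$ and $\Pi_i(P_i)\ge0$.

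Let $\tilde f_i=\bar f_i+\mathbb Ef_i(\xi)$, the mean cost under $\Lambda$. Lemma 1 and $N\alpha B=\varepsilon/12$ give, for every $\mathcal J\subseteq\mathcal N$,

$$-\frac\varepsilon{12}\le\min_{\mathcal X}\Big(R+\sum_{j\in\mathcal J}\tilde f_j\Big)-\min_{\mathcal X}\sum_{j\in\mathcal J}f_j\le\frac\varepsilon3.\tag{12}$$

Outside audits, Lemma 1 and (12) yield

$$\sum_if_i(o)\le\sum_i\tilde f_i(y_0)+\frac\varepsilon6\le\min_{\mathcal X}\sum_if_i+\frac\varepsilon2.$$

Audits add at most $\rho NB=\varepsilon/2$ to the expected excess cost.

Outside audits, agent $i$'s expected payoff is

$$-\min_{\mathcal X}\Big(R+\sum_j\tilde f_j\Big)+\min_{\mathcal X}\Big(R+\sum_{j\ne i}\tilde f_j\Big),$$

which is at least $u_i^V-\varepsilon$ by (12).

In an audit, the audited agent receives an expected price of $(B^2-a_t^2)/(4B)\in[0,B/4]$. The outcome is interior to $\mathcal X$, so $f_i(o)<\min_{\mathcal X}f_i+B$. Each participant also receives $B$. Under any strategies, therefore,

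$$\text{agent }i\text{'s expected payoff in an audit}\ >\ -\min_{\mathcal X}f_i.\tag{13}$$

With (2), this proves $u_i\ge u_i^V-\varepsilon$. The expected outlay on audits is at most $\rho(N+\frac14)B\le\varepsilon$.

*(iv)* With true sealed cuts, $y_0$ minimises $\bar f_i+W_i$, whatever the others do. Hence $G_i\ge-\bar f_i(y_i)$. By (13),

$$u_i>-(1-\rho)\,\mathbb E\tilde f_i(y_i)-\rho\min_{\mathcal X}f_i\ge-\mathbb E\tilde f_i(y_i).\tag{14}$$

If the others' sealed cuts are true, then $y_i=\bar y_i$. If $i$ quits instead, the outcome has law $\Lambda(\bar y_i)$ on an event of probability at least $1-\rho$. Quitting therefore yields at most the middle expression in (14). □

**Remark 1.** The bounds on the gain from deviating in (i), and parts (iii) and (iv), use neither the update rule nor Assumption 2. They remain true if agents can also choose their states in $\mathcal X$, including the initial ones.

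**Remark 2.** A fixed horizon $K$ can be imposed at the cost of exactness. If the mechanism has not stopped by step $K$, implement the outcome $0$ and charge each participant $(2N+2)B$. Untruncated realised payoffs lie within $(2N+2)B$ of $-f_i(0)$, so this never raises a payoff. Against TISD opponents, a faithful agent can then gain at most $(4N+4)B\Pr(T>K)$ by deviating. Here $T$ is the untruncated stopping step when that agent is faithful. This bound tends to zero by (8), and obeys (7) when everyone is faithful.

## 5. Illustrative Example

### 5.1 Malicious manipulation

Let $\mathcal X=[-2,2]$, $f_1(x)=\frac12(x-1)^2$ and $f_2(x)=\frac12(x+1)^2$. The social optimum is $0$, and the optimum without agent 1 is $-1$. Agent 1's VCG payment is $\frac12$ and its payoff is $-1$.

In the limit of many iterations, Lemma 4 of Zhong and Angeli (2025) allows agent 2 to shift its function in sequence 1 by any constant between $0$ and

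$$f_2(0)+f_2'(0)(-1-0)-f_2(-1)=-\tfrac12.$$

This costs agent 2 nothing and can reduce agent 1's payoff to $-\frac32$.

In DeVCG-S, the smoothed costs are $\bar f_{1,2}(y)=\frac12(1-\alpha)^2y^2\mp(1-\alpha)y$. True sealed cuts give

$$y_0=0,\qquad P_1=\frac{(1-\alpha)^2}{2\big((1-\alpha)^2+\lambda\big)}.$$

A constant shift in sequence 1 leaves $y_1$ and $P_1$ unchanged. Against a faithful agent 1, it strictly lowers agent 2's own payoff. In every Nash equilibrium, agent 1 obtains at least $-1-\varepsilon$.

### 5.2 Number of steps

On a complete graph, the members of each sequence can run projected gradient descent from a common state. The objective is $\lambda$-strongly convex and $(N\beta+\lambda)$-smooth, with condition number at most

$$\Gamma=1+48\sqrt n\,N^2(D/h)(B/\varepsilon)^2.$$

With step size $1/(N\beta+\lambda)$, the squared distance to the minimiser after $k$ updates is at most $e^{-k/\Gamma}$ times its initial value (Bubeck, 2015, Theorem 3.10). So Assumption 2 holds with $r_k=De^{-(k-1)/(2\Gamma)}$.

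The quantity $C\sqrt D$ is bounded by a polynomial in $n$, $N$, $D/h$ and $B/\varepsilon$. Summing (7), with each term capped at one, gives

$$\mathbb E\,T=O\Big(\Gamma\log\frac{nNDB}{h\varepsilon}\Big)$$

under faithful play. For the instances of Theorem 1, take $N=2$, $L=3$, $D=2$ and $h=n^{-1/2}$. The surviving strategies then exchange $O(n\varepsilon^{-2}\log(n/\varepsilon))$ cuts on average. An exposed ε-efficient mechanism with ε-dominant strategies needs more than $\frac12(7200\sqrt\varepsilon)^{-n}$ items in its opening stage alone.

## 6. Future Work and Conclusion

Three questions remain. The first is whether uniqueness can be made robust to approximate rationality, since the audit probabilities decay quickly and part (ii) uses infinitely many rounds of deletion. The second is whether the running time can be kept small when agents do manipulate the algorithm; the general bound (8) deteriorates with the dimension. The third is how to treat coalitions.

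For convex Lipschitz costs and risk-neutral agents, separating the data that drive the algorithm from the data that determine the result removes both behavioural restrictions of Zhong and Angeli (2025). Incentive compatibility against time-invariant manipulation becomes exact. Under arbitrary time-varying manipulation, one round of dominance secures approximate efficiency, and further rounds single out faithful execution of the algorithm.
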